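# How Much Fairness Can a Small Trusted Sample Restore?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who controls an $\alpha$-fraction of the training data can force an excess demographic parity gap of order $\alpha/P_0$, where $P_0$ is the frequency of the minority group. A frequently recommended remedy is to collect a small trusted sample. We determine what this remedy achieves for classifiers that do not see the protected attribute.

In the realizable case, $O(1/(\alpha P_0))$ trusted points reduce the gap to order $\alpha/\sqrt{P_0}$, whatever the VC dimension $d$. This order does not improve until there are about $d/\alpha$ trusted points. We find the leading constant of this floor, and the minimax rate for every trusted sample size, up to a logarithm in the last two of five regimes. If the best hypothesis has risk $\rho\lesssim\alpha/P_0$, the floor is the geometric mean of $\alpha/P_0$ and $\alpha+\rho$.

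## 1 Introduction

A fairness guarantee is only as reliable as the data behind it. Konstantinov and Lampert (2022) made this precise in the malicious adversary model. Corrupting an $\alpha$-fraction of the data costs $\Theta(\alpha)$ in accuracy but $\Theta(\alpha/P_0)$ in demographic parity, however large the sample. Rare groups are therefore especially exposed.

As a way forward, they point to a small dataset that is certified to be clean. They do not quantify its effect, and two opposite guesses are plausible.

The first guess is that it removes the problem. The parity gap of a model is one number, which a few clean points can estimate. The known hard instance is also resolved by $O(1/\alpha)$ clean points.

The second guess is that trusted data achieves nothing until there is enough of it to learn from directly. Measuring a gap does not reveal how to close it, because the classifier cannot tell which group an input belongs to.

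We show that both guesses are wrong.

**Contributions.** Write $\eta=\alpha/(1-\alpha)$ and $P_1=1-P_0$. Suppose that a large corrupted sample comes with $m$ trusted points.

- In the realizable case with $1/(\eta P_0)\ll m\ll d/\eta$, the optimal excess unfairness of a learner with small risk is, to first order,
$$\frac{\eta}{2\sqrt{P_0P_1}}.$$
In this range, either sample alone gives only order $\min\{1,\eta/P_0\}$.
- The floor persists if the trusted sample is replaced by $o(d)$ bits of arbitrary advice.
- We determine the realizable minimax rate for all $m$. Our bounds match up to constants for $m\le d/\eta$, and up to one logarithm afterwards.
- Without realizability, the floor is of order $\min\{1,\eta/P_0,\sqrt{\eta(\eta+\rho)/P_0}\}$.

Our learners return classifiers outside the hypothesis space, and their risk can be as large as the floor. We show that both features are necessary.

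## 2 Related work

We know of no earlier minimax analysis of fairness with one corrupted and one trusted sample. Three lines of research are close.

**Fairness and data corruption.** We build on the model of Konstantinov and Lampert (2022). Blum et al. (2024) show that randomization reduces the accuracy lost to fairness constraints under malicious noise. Their classifiers see the protected attribute and meet the constraint on the corrupted distribution, whereas we measure fairness on the clean one. Celis et al. (2021) study adversarially perturbed attributes. Roh et al. (2020) use a clean validation set for fair and robust training, and evaluate their method empirically.

**Post-processing.** If the attribute is available at prediction time, a classifier can be repaired by fitting a few group-specific parameters (Hardt et al., 2016; Woodworth et al., 2017). Hou and Zhang (2024) give finite-sample guarantees for attribute-blind post-processing. They also search a one-parameter family, built from an estimate of the attribute's distribution given the input. In our setting the adversary can falsify such an estimate.

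**Learning against an adversary.** The malicious model is due to Valiant (1985). Our lower bounds use the induced distributions of Kearns and Li (1993). Charikar et al. (2017) introduced the scheme of computing candidates from untrusted data and choosing among them with a few verified points.

For accuracy alone, the optimal error of randomized classifiers is $\eta/2$ (Cesa-Bianchi et al., 1999; Blanc, 2026). Our Lemma 7 is an asymmetric version of Blanc's argument, from which we take the linearized loss and the nonlinear transformation of a mixture. Blanc (2026) and Klivans et al. (2026) also use clean unlabeled data to improve accuracy under nasty noise, with sample sizes that grow with $d$.

## 3 Preliminaries

### 3.1 Fairness-aware learning

Let $\mathbb P$ be the distribution of an input $X\in\mathcal X$, a protected attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. Put $P_a=\mathbb P(A=a)$, with $0<P_0\le1/2$.

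A classifier is a function $f:\mathcal X\to[0,1]$, read as the probability of predicting $1$. Its risk, signed gap and unfairness are
$$\mathcal R(f)=\mathbb E|f(X)-Y|,\qquad \Gamma(f)=\mathbb E[f(X)\mid A=0]-\mathbb E[f(X)\mid A=1],\qquad \mathcal D(f)=|\Gamma(f)|.$$

We compare with a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d$, where $d\ge1$, under the usual measurability conventions. Some $h^*\in\mathcal H$ is assumed to have risk at most $\rho$. The case $\rho=0$ is called realizable.

### 3.2 Corrupted and trusted data

Fix $\alpha\in(0,1/2)$ and let $\eta=\alpha/(1-\alpha)$. The corrupted sample $S^p$ starts as $n$ independent draws from $\mathbb P$. Each index is marked independently with probability $\alpha$. An adversary who knows these draws, $\mathbb P$ and the learner then replaces the marked points arbitrarily.

The trusted sample $S^t$ consists of $m$ further draws from $\mathbb P$, independent of $S^p$. A learner knows $\mathcal H,\alpha,P_0,\rho$ and maps both samples to a classifier $\hat f$, possibly at random.

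### 3.3 The form of the bounds

Our bounds concern expectations over the samples and the learner's randomness.

For lower bounds, we say that a statement **can be forced at level $\rho$** if there is a finite $\mathcal H$ of VC dimension at most $d$ with the following property. For every $n$ and every learner, the statement holds for some adversary and some $\mathbb P$ with $\mathbb P(A=0)=P_0$, under which some $h^*\in\mathcal H$ satisfies
$$\mathcal D(h^*)=0,\qquad \mathcal R(h^*)=\min_{h\in\mathcal H}\mathcal R(h)\le\rho.$$
Accuracy and fairness therefore do not conflict within $\mathcal H$.

In upper bounds, $o(1)$ denotes a term that vanishes as $n\to\infty$ with $d,m,\alpha,P_0,\rho$ fixed. It is uniform over classes, distributions and adversaries. The letters $c,C$ denote positive absolute constants.

The floors are
$$\Delta_*=\frac{\eta}{2\sqrt{P_0P_1}},\qquad \Delta_\rho=\min\left\{1,\ \frac{\eta}{P_0},\ \sqrt{\frac{\eta(\eta+\rho)}{P_0}}\right\}.$$
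For the full realizable rate, let $s=\min\{\eta,d/m\}$ and $b=\min\{1,s/P_0\}$, reading division by zero as $\infty$. Define
$$\Phi=\min\{b,\ \Phi_1+\Phi_2\},\qquad \Phi_1=\sqrt{\frac{\eta s}{P_0}},\qquad \Phi_2=\sqrt{\frac{b}{mP_0}}.$$

## 4 Lower bounds

Constant classifiers are perfectly fair, so a lower bound for unrestricted learners must involve their risk. Appendix A proves the results of this section.

### 4.1 A floor for small trusted samples

**Theorem 1.**

(a) At level $0$ one can force
$$\mathbb E\mathcal D(\hat f)\ge\min\{\Delta_*,\tfrac14\}\left(1-4\,\mathbb E\mathcal R(\hat f)-\frac{m\eta}{d}-\frac1d\right).$$

(b) At any level $\rho\ge0$ one can force
$$\mathbb E\mathcal D(\hat f)\ge\frac{\Delta_\rho}{8}\left(1-4\,\mathbb E\mathcal R(\hat f)-\frac{m\eta}{d}\right).$$

(c) Suppose that the learner receives, instead of $S^t$, any $L$ bits chosen with knowledge of $\mathbb P$ and $S^p$. Then (a) and (b) hold with $\sqrt{2L/d}$ in place of $m\eta/d$.

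*Proof sketch for (a).* Take $(1+\kappa)d$ inputs. An unknown set of $d$ of them holds an $\varepsilon$-share of the minority, all with label $1$. The others hold an $\varepsilon$-share of the majority, all with label $0$.

The adversary adds records until all these inputs look alike. This takes relative mass $\varepsilon(P_0\kappa+P_1/\kappa)$, which is $2\varepsilon\sqrt{P_0P_1}$ for the best $\kappa$. Rejecting all these inputs leaves a gap of $\varepsilon$. Accepting some of them blindly raises both acceptance rates equally, so the gap remains. The learner can measure the gap, but to close it here it must identify a constant fraction of the unknown set. ∎

### 4.2 Trusted samples of any size

**Theorem 2.** For every $m\ge0$, at level $0$ one can force
$$\mathbb E\mathcal D(\hat f)\ge c\,\Phi\,\bigl(1-16\,\mathbb E\mathcal R(\hat f)\bigr).$$

**Discussion.** With $m=0$, the bound is of order $\min\{1,\eta/P_0\}$. Taking $\eta=1/2$ shows that a learner that ignores $S^p$ suffers order $\min\{1,d/(mP_0)\}$. Thus, for $m\le d/\eta$, neither sample alone improves on $\min\{1,\eta/P_0\}$.

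Theorems 1(a) and 2 remain true for any class that contains the one we construct. This includes halfspaces in $\mathbb R^{2d+2}$. To see this, identify the inputs with distinct reals. Each of our hypotheses accepts a set $T$ of at most $d+1$ points, and $\prod_{z\in T}(x-z)^2\le0$ is a halfspace in $(x,\dots,x^{2d+2})$.

### 4.3 What reaching the floor requires

**Proposition 3.** Let $m\le d/(2\eta)$. Each of the following can be forced at level $0$.

(a) If the learner always returns a mixture of members of $\mathcal H$, then $\mathbb E\mathcal D(\hat f)\ge\frac14\min\{\frac14,\frac\eta{P_0}\}$.

(b) For any given $r$ with $\eta\le r\le\min\{\frac1{64},\frac{\eta}{33\sqrt{P_0}}\}$, either $\mathbb E\mathcal R(\hat f)>r$ or $\mathbb E\mathcal D(\hat f)\ge\frac14\min\{\frac14,\frac{\eta^2}{66rP_0}\}$.

By (a), using the trusted sample only to validate and select models from $\mathcal H$ does not improve the worst-case rate. By (b), reducing the unfairness to order $\eta/\sqrt{P_0}$ requires accepting a risk of that order.

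## 5 Upper bounds

Our learners first construct two classifiers. One, $f^+$, does not disadvantage the minority by much relative to $h^*$, though it may favor it greatly. The other, $f^-$, has the opposite guarantee. The trusted sample then selects a point on a path between them. This is a one-dimensional problem, so its cost does not depend on $d$. Appendix B contains the proofs.

For a function $\varphi(x,a,y)$, write
$$\hat Q\varphi=\frac1{(1-\alpha)n}\sum_{i=1}^n\varphi(x_i^p,a_i^p,y_i^p).$$
With a tolerance $\xi=o(1)$ specified in Appendix B.1, the plausible hypotheses are
$$V=\{h\in\mathcal H:\hat Q|h(x)-y|\le\rho+\eta+2\xi\}.$$
If $V$ is empty, the learner returns any classifier.

We describe only $f^+$. To obtain $f^-$, complement all labels and hypotheses, run the same construction, and complement the result.

### 5.1 Arbitrary distributions

Let $\beta=\eta/P_0$ and $k=\lceil\sqrt{\beta/(\eta+\rho)}\rceil$, and put $q(f)=\hat Q(f(x)\mathbf 1\{a=0\})/P_0$.

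1. Start with a hypothesis $F\in V$ that maximizes $q$.
2. Repeat at most $k$ times: if some $h\in V$ has $q(h(1-F))>\beta/k$, replace $F$ by $\max\{F,h\}$; otherwise stop. Let $f^+$ be the final $F$.
3. Return the classifier on the segment $[f^-,f^+]$ that minimizes $|\hat\Gamma|$, where
$$\hat\Gamma(f)=\frac1m\sum_{(x,a,y)\in S^t}w_af(x),\qquad w_0=\frac1{P_0},\quad w_1=-\frac1{P_1}.$$

The trusted labels are never used.

**Theorem 4.** Suppose that $m\ge1$ and $\eta+\rho\le\eta/P_0$. Let $\Delta=\sqrt{\eta(\eta+\rho)/P_0}$. Against any adversary, and for every $h\in\mathcal H$ with $\mathcal R(h)\le\rho$,
$$\mathbb E\mathcal R(\hat f)\le3\Delta+o(1),\qquad \mathbb E\mathcal D(\hat f)\le\mathcal D(h)+9\Delta+\frac4{\sqrt{mP_0}}+o(1).$$

**Discussion.** Suppose that some $h^*$ is optimal in both objectives. If $\eta+\rho>\eta/P_0$, Theorem 7 of Konstantinov and Lampert (2022) already gives excess risk $O(\alpha)$ and excess unfairness $O(\alpha/P_0)$ without trusted data. Combining this with Theorems 1(b) and 4 settles the range
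$$\rho\le\frac1{16},\qquad\frac1{\eta(\eta+\rho)}\le m\le\frac d{2\eta}.$$
There, as $n\to\infty$, the minimax value of the larger of the two expected excesses is $\Theta(\Delta_\rho)$.

### 5.2 The realizable case

A different construction attains the constant in Theorem 1(a). For a parameter $\kappa\ge1$, let
$$g(\tau)=\min\left\{1,\frac{\kappa\tau}{2(1-\tau)}\right\}\quad(0\le\tau<1),\qquad g(1)=1.$$
Let $I_1$ index the points of $S^p$ with $(a,y)=(0,1)$, and let $I_0$ index those with $(a,y)=(1,0)$. Choose $u$ in the convex hull of $V$ to maximize
$$\Psi(u)=\sum_{i\in I_1}\int_0^{u(x_i^p)}\Bigl(\kappa(1-g(\tau))+\tfrac12\Bigr)d\tau-\sum_{i\in I_0}\int_0^{u(x_i^p)}\Bigl(\frac{g(\tau)}\kappa+\tfrac12\Bigr)d\tau,$$
and set $f^+=g\circ u$.

Fix any $h_0\in V$. Return the classifier on the path $[f^-,h_0]\cup[h_0,f^+]$ that minimizes $|\hat B|$, where $\hat B(f)$ is the trusted-sample average of $w_a(f(x)-y)$.

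**Theorem 5.** Let $\mathcal R(h^*)=\rho=0$. The following hold against any adversary.

(a) For $m\ge1$ and $\kappa=\sqrt{P_1/P_0}$, we have $\mathbb E\mathcal R(\hat f)\le2\Delta_*+o(1)$ and
$$\mathbb E|\Gamma(\hat f)-\Gamma(h^*)|\le\Delta_*+\frac{15}{P_0}\sqrt{\frac\eta m}+\frac{21}{mP_0}+o(1).$$

(b) For every $m\ge0$, a variant of this learner satisfies
$$\mathbb E\mathcal R(\hat f)+\mathbb E|\Gamma(\hat f)-\Gamma(h^*)|\le C\Lambda\Phi+o(1).$$
Here $\Lambda=1$ if $m\le d/\eta$, and $\Lambda=\log(e+m/d)$ otherwise.

**Discussion.** The excess unfairness is at most $|\Gamma(\hat f)-\Gamma(h^*)|$. Part (a) therefore matches Theorem 1(a), including the constant, when the risk and $\Delta_*$ are small and $1/(\eta P_0)\ll m\ll d/\eta$.

Part (b) matches Theorem 2 up to the factor $C\Lambda$. For $\eta\le P_0$ and $d\ge1/P_0$, the rate is as follows.

| Trusted sample size | Order of $\Phi$ |
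|---|---|
| $m\le1/\eta$ | $\eta/P_0$ |
| $1/\eta\le m\le1/(\eta P_0)$ | $\sqrt{\eta/m}\,/P_0$ |
| $1/(\eta P_0)\le m\le d/\eta$ | $\eta/\sqrt{P_0}$ |
| $d/\eta\le m\le d/(\eta P_0)$ | $\sqrt{\eta d/(mP_0)}$ |
| $m\ge d/(\eta P_0)$ | $d/(mP_0)$ |

## 6 Discussion

**Implications.** Without trusted data, fair realizable learning breaks down when $\alpha$ is of order $P_0$. A trusted sample whose size does not depend on the model class moves this threshold to $\sqrt{P_0}$. Thus a group can be protected even when forged records greatly outnumber its members. The benefit disappears, however, once the best hypothesis has risk of order $\alpha/P_0$.

**One-sided guarantees.** The classifier $f^+$ in Theorem 5(a) uses no trusted data and satisfies $\Gamma(f^+)\ge\Gamma(h^*)-\Delta_*-o(1)$ with high probability. This constant is also optimal to first order, because the proof of Theorem 1 bounds $-\Gamma$ from below. The role of the trusted sample is to turn two one-sided guarantees into a two-sided one.

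**Extensions.** We have not determined whether $\Lambda$ is necessary, or the rate for every $m$ when $\rho>0$. Computational efficiency and other fairness notions also remain open.

# Supplementary Material

## A Lower bounds proofs

Each construction has two anchor inputs $x_+,x_-$ and a finite set $Z$ of further inputs, called atoms. For $\theta\subseteq Z$, the hypothesis $h_\theta$ accepts exactly $\{x_+\}\cup\theta$.

The anchors have labels $1$ and $0$ respectively, and each has probability at least $1/4$ within each group. Hence
$$\delta_f:=f(x_+)-f(x_-)\ge1-4\mathcal R(f).\tag{1}$$

Suppose that a family of distributions satisfies
$$\sum_{x,a,y}\max_\theta\mathbb P_\theta(x,a,y)\le1+\eta=\frac1{1-\alpha}.\tag{2}$$
Then some distribution $Q$ dominates every $(1-\alpha)\mathbb P_\theta$ pointwise. Let the adversary draw the marked points independently from $(Q-(1-\alpha)\mathbb P_\theta)/\alpha$. This gives $S^p\sim Q^n$ for every $\theta$. We always use this adversary.

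We draw $\theta$ uniformly from the family. An inequality that is linear in $\mathbb E\mathcal D$ and $\mathbb E\mathcal R$, and holds on average over $\theta$, holds for some $\theta$. Also, a lower bound on $\mathbb E\mathcal D$ is trivial if it is negative.

### A.1 The main construction

Let $\kappa\ge1$ be such that $\kappa d$ is an integer. Let $|Z|=(1+\kappa)d$ and $\mathcal H=\{h_\theta:|\theta|=d\}$. This class has VC dimension at most $d$.

Choose $0\le\omega\le\varepsilon\le1/4$ and $\sigma\in\{0,\omega/\kappa\}$. Under $\mathbb P_\theta$, the law of $(X,Y)$ given $A$ is as follows, with each mass spread uniformly over its set.

| | $(x_+,1)$ | $(x_-,0)$ | $\theta\times\{1\}$ | $\theta\times\{0\}$ | $(Z\setminus\theta)\times\{0\}$ |
|---|---|---|---|---|---|
| $A=0$ | $\frac12-\varepsilon$ | $\frac12$ | $\varepsilon$ | $0$ | $0$ |
| $A=1$ | $\frac12-\sigma$ | $\frac12-\omega$ | $0$ | $\sigma$ | $\omega$ |

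Let $f_{\rm in}$ and $f_{\rm out}$ be the averages of $f$ over $\theta$ and $Z\setminus\theta$, and put $G(f)=f_{\rm in}-f_{\rm out}$. The table gives
$$-\Gamma(f)=(\varepsilon-\sigma)(f(x_+)-f_{\rm in})+\omega(f_{\rm out}-f(x_-)).\tag{3}$$

Thus $\mathcal D(h_\theta)=0$. The risk of $h_\theta$ is $P_1\sigma$, which is minimal in $\mathcal H$. This is clear if $\sigma=0$. If $\sigma=\omega/\kappa$, the majority is spread uniformly over $Z$, so every member of $\mathcal H$ has risk at least $P_1\sigma$.

When $\omega=\varepsilon-\sigma$, equations (1) and (3) give
$$\mathcal D(f)\ge-\Gamma(f)\ge\omega\bigl(1-4\mathcal R(f)-G(f)\bigr).\tag{4}$$

**Lemma 6.** Suppose that
$$P_0\varepsilon\kappa+P_1(\omega/\kappa-\sigma)\le\eta.\tag{5}$$
Then (2) holds, and every learner satisfies
$$\mathbb EG(\hat f)\le\frac md\bigl(P_0\varepsilon+P_1(\omega/\kappa-\sigma)\bigr)\le\frac{m\eta}d.$$
With $L$ bits of advice instead of $S^t$, we have $\mathbb EG(\hat f)\le\sqrt{2L/d}$.

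*Proof.* The maximum over $\theta$ assigns to each atom minority mass $P_0\varepsilon/d$ and majority mass $P_1\omega/(\kappa d)$. Its total mass is therefore $1$ plus the left side of (5). This proves (2).

An atom seen in $S^t$ with label $1$ is known to lie in $\theta$. If $\sigma=0$, an atom seen with label $0$ is known to lie outside $\theta$. If $\sigma=\omega/\kappa$, majority points carry no information about $\theta$.

Let $J_1$ and $J_0$ count the atoms known in this way to be inside and outside. All sets $\theta$ consistent with this knowledge have the same likelihood, so the posterior is uniform on them.

Given the data and the learner's randomness, the expectation of $G(\hat f)$ is $\sum_zc_z\hat f(z)$, where
$$c_z=\mathbb E\left[\frac{\mathbf 1\{z\in\theta\}}d-\frac{\mathbf 1\{z\notin\theta\}}{\kappa d}\ \middle|\ S^t\right].$$
These coefficients sum to zero. They equal $1/d$ on the $J_1$ atoms known to be inside, equal $-1/(\kappa d)$ on the $J_0$ atoms known to be outside, and share one value on the rest. Their positive parts therefore sum to $\max\{J_1/d,J_0/(\kappa d)\}$.

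Now $\mathbb EJ_1\le mP_0\varepsilon$ and $\mathbb EJ_0\le mP_1(\omega-\kappa\sigma)$. This proves the first inequality. The second follows from (5) and $\kappa\ge1$.

For advice, condition on $S^p$ and the learner's randomness. The output then lies in a list of at most $2^L$ classifiers, which is independent of $\theta$. For a fixed $f$ with average $\bar f$ over $Z$, we have $G(f)=(1+1/\kappa)(f_{\rm in}-\bar f)$. Hoeffding's (1963) bound for sampling without replacement states that $\mathbb Ee^{t(f_{\rm in}-\bar f)}\le e^{t^2/(8d)}$. Hence $\mathbb Ee^{tG(f)}\le e^{t^2/(2d)}$, and the expected maximum over the list is at most $\sqrt{2L\ln2/d}$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Take
$$\kappa=\frac{\lceil d\sqrt{P_1/P_0}\rceil}d,\qquad\sigma=0,\qquad\omega=\varepsilon=\frac{\min\{\Delta_*,1/4\}}{1+1/(2d)}.$$
Since $P_0\kappa+P_1/\kappa\le(2+1/d)\sqrt{P_0P_1}$, condition (5) holds. Equation (4) and Lemma 6 give
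$$\mathbb E\mathcal D(\hat f)\ge\omega\bigl(1-4\,\mathbb E\mathcal R(\hat f)-m\eta/d\bigr).\tag{6}$$
The claim follows from $\omega\ge(1-1/d)\min\{\Delta_*,1/4\}$.

**Part (b).** If $\rho\le\eta$, the same construction has $\omega\ge\min\{1/6,\eta/(3\sqrt{P_0})\}\ge\Delta_\rho/8$, so (6) suffices.

If $\rho>\eta$, put $\beta=\eta/P_0$ and take
$$\kappa=\lceil\sqrt{\beta/\rho}\rceil,\qquad\varepsilon=\min\{1/4,\beta/\kappa\},\qquad\sigma=\frac\varepsilon{1+\kappa},\qquad\omega=\kappa\sigma=\varepsilon-\sigma.$$
Condition (5) holds, and $\mathcal R(h_\theta)\le\beta/\kappa^2\le\rho$. Moreover,
$$\beta/\kappa\ge\tfrac12\min\{\beta,\sqrt{\beta\rho}\}\ge\Delta_\rho/(2\sqrt2).$$
Hence $\omega\ge\varepsilon/2\ge\Delta_\rho/8$, and (4) and Lemma 6 again give (6).

**Part (c).** Use the advice bound of Lemma 6 in the same arguments. ∎

### A.3 Proof of Theorem 2

Since $\Phi\le\min\{b,\Phi_1\}+\min\{b,\Phi_2\}$, it suffices to prove the bound for each of these terms. We then use the construction that gives the larger one.

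**Step 1: the term $\Phi_1$.** In the main construction, take $\sigma=0$, $\omega=\varepsilon=\min\{b,\Phi_1\}/4$ and $\kappa=\lceil4\varepsilon/s\rceil$. Then
$$P_0\varepsilon\le s/4,\qquad\varepsilon/\kappa\le s/4,\qquad P_0\varepsilon\kappa\le P_0\varepsilon+4P_0\varepsilon^2/s\le\eta/2.$$
So (5) holds and $\mathbb EG(\hat f)\le ms/(2d)\le1/2$. By (4), $\mathbb E\mathcal D(\hat f)\ge\varepsilon(1/2-4\,\mathbb E\mathcal R(\hat f))$.

**Step 2: a construction for $\Phi_2$.** Let $\omega=b/32$ and $|Z|=N=\max\{1,\lceil mP_0b\rceil\}$. We have $N\le d$, because $mP_0b\le ms\le d$. Let $\mathcal H$ contain $h_\theta$ for all $\theta\subseteq Z$, and put $p_\theta=|\theta|/N$.

Under $\mathbb P_\theta$, the majority is split equally between the anchors. Within the minority:

- each atom $z$ has mass $\omega/N$ and label $h_\theta(z)$;
- the anchor $x_+$ has mass $1/2-\omega p_\theta$;
- the anchor $x_-$ has mass $1/2-\omega(1-p_\theta)$.

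Then $\mathcal R(h_\theta)=\mathcal D(h_\theta)=0$. The left side of (2) is $1+2P_0\omega\le1+\eta$. With $\bar f$ the average of $f$ over $Z$,
$$\Gamma(f)=\omega\bigl(\bar f-f(x_-)-p_\theta\delta_f\bigr).\tag{7}$$

**Step 3: the learner cannot predict $p_\theta$.** Write $f=\hat f$, and let $E$ be the event
$$|\bar f-f(x_-)-p_\theta\delta_f|\ge\frac{|\delta_f|}{12\sqrt N}.$$
We show that $\Pr(E)\ge1/4$.

Consider a reference experiment in which $S^t$ is drawn with both minority anchor masses changed to $(1-\omega)/2$. For one trusted point, the $\chi^2$-divergence of the true law from the reference law is $4P_0\omega^2(p_\theta-1/2)^2/(1-\omega)$. Since $\mathbb E(p_\theta-1/2)^2=1/(4N)$, the Kullback–Leibler divergence between the two joint laws of $(\theta,S^p,S^t)$ is at most
$$\frac{mP_0\omega^2}{(1-\omega)N}\le\frac1{32\cdot31}.$$
By Pinsker's inequality, their total variation distance is below $1/32$.

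In the reference experiment, let $K$ count the atoms absent from $S^t$. We have $\mathbb E(N-K)\le mP_0\omega\le N/32$, so $K\ge N/2$ with probability at least $15/16$.

Given the data and the learner's randomness, $|\theta|$ is a constant plus a $\mathrm{Bin}(K,1/2)$ variable. For $K\ge1$, each value of this variable has probability at most $\min\{1/2,1/\sqrt K\}$. An open interval of length $\sqrt K/4$ contains at most $\lceil\sqrt K/4\rceil$ integers, so it has probability at most $1/2$.

Thus, when $K\ge N/2$, the distance from $p_\theta$ to any number determined by $f$ is at least $\sqrt K/(8N)\ge1/(12\sqrt N)$ with conditional probability at least $1/2$. Apply this to $(\bar f-f(x_-))/\delta_f$, noting that $E$ holds automatically if $\delta_f=0$. The reference probability of $E$ is at least $15/32$, so its true probability is at least $1/4$.

Finally, (1) and (7) give
$$\mathbb E\mathcal D(\hat f)\ge\frac\omega{12\sqrt N}\,\mathbb E\bigl[\mathbf 1_E(1-4\mathcal R(\hat f))\bigr]\ge\frac\omega{48\sqrt N}\bigl(1-16\,\mathbb E\mathcal R(\hat f)\bigr).$$
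Since $N\le2\max\{1,mP_0b\}$, we have $\omega/\sqrt N\ge\min\{b,\Phi_2\}/(32\sqrt2)$. ∎

### A.4 Proof of Proposition 3

We use the main construction with $\sigma=0$. Whenever (5) holds, Lemma 6 gives $\mathbb EG(\hat f)\le1/2$.

**Part (a).** Take $\kappa=1$, $\omega=0$ and $\varepsilon=\min\{1/4,\eta/P_0\}$, which satisfy (5). Every mixture has $f(x_+)=1$ and $f_{\rm in}+f_{\rm out}=1$. By (3), $-\Gamma(f)=\varepsilon(1-G(f))/2$. Taking expectations proves the claim.

**Part (b).** Take $\omega=16r$, $\kappa=\lceil32r/\eta\rceil\le33r/\eta$ and $\varepsilon=\min\{1/4,\eta^2/(66rP_0)\}$. The assumptions on $r$ give $\omega\le\varepsilon$, and each term in (5) is at most $\eta/2$.

Since $\mathcal R(f)\ge P_1\omega f_{\rm out}\ge8rf_{\rm out}$, equations (1) and (3) give
$$-\Gamma(f)\ge\varepsilon\bigl(\delta_f-G(f)-f_{\rm out}\bigr)\ge\varepsilon\Bigl(1-G(f)-\bigl(4+\tfrac1{8r}\bigr)\mathcal R(f)\Bigr).$$
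So for some $\theta$ we have $\mathbb E\mathcal D(\hat f)\ge\varepsilon\bigl(\frac12-(4+\frac1{8r})\mathbb E\mathcal R(\hat f)\bigr)$. If $\mathbb E\mathcal R(\hat f)\le r$, this is at least $\varepsilon/4$. ∎

## B Upper bounds proofs

### B.1 Concentration tools and notation

Write $\hat Q=\hat P+\hat N$, where $\hat P$ sums over the unmarked indices and $\hat N$ over the marked ones. The functional $\hat P$ is an average of i.i.d. terms with $\mathbb E\hat P\varphi=\mathbb E\varphi$. The adversary has no influence on it.

We need uniform convergence of $\hat P$ over the following functions, and over their counterparts for the complemented problem.

- In both proofs: $|h(x)-y|$ for $h\in\mathcal H$.
- For Theorem 4: $F\mathbf 1\{a=0\}$ and $h(1-F)\mathbf 1\{a=0\}$, where $h\in\mathcal H$ and $F$ is a union of at most $k+1$ hypotheses.
- For Theorem 5: $|g(u(x))-y|\,\mathbf 1\{(a,y)=(a',y')\}$, where $u\in\operatorname{conv}\mathcal H$ and $a',y'\in\{0,1\}$.

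We use three standard facts (Blumer et al., 1989; Boucheron et al., 2005). A fixed Boolean combination of $j$ hypotheses ranges over a class of VC dimension $O(dj\log 2j)$. A class of VC dimension $v$ has Rademacher complexity $O(\sqrt{v/n})$. Taking convex hulls preserves this complexity, and composing with a Lipschitz map multiplies it by at most the Lipschitz constant.

The map $g$ is $5\kappa$-Lipschitz. Let $K=2k$ for Theorem 4 and $K=\kappa$ for Theorem 5, and set $\xi=CK\sqrt{(d+\log n)/n}$. By symmetrization and the bounded differences inequality, with probability at least $1-1/n$,
$$\sup_\varphi|\hat P\varphi-\mathbb E\varphi|\le\xi,\qquad\hat N1\le\eta+\xi.\tag{8}$$
We work on this event, since its complement contributes $o(1)$ to every expectation. On it, $V$ contains every hypothesis of risk at most $\rho$, and every member of $V$ has risk at most $\rho+\eta+3\xi$.

### B.2 Proof of Theorem 4

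Write $p_a(f)=\mathbb E[f(X)\mid A=a]$. The assumption gives $\eta+\rho\le\Delta$, $k(\eta+\rho)\le2\Delta$ and $\beta/k\le\Delta$. For each function to which the algorithm applies $q$, and for $f^+$, (8) gives
$$p_0(f)-o(1)\le q(f)\le p_0(f)+\beta+o(1).\tag{9}$$

**Step 1: risk.** An error of a union is an error of one of its members. Hence $\mathcal R(f^+)\le(k+1)(\eta+\rho)+o(1)\le3\Delta+o(1)$. The same bound holds for $f^-$, and by linearity on the whole segment.

**Step 2: the endpoints.** Fix $h$ with $\mathcal R(h)\le\rho$, so that $h\in V$. If the loop stops early, then $q(h(1-f^+))\le\beta/k$. By (9),
$$p_0(f^+)\ge p_0(h)-\Delta-o(1).$$
Otherwise the loop makes $k$ additions. By the choice of the starting hypothesis, $q(f^+)\ge q(h)+\beta$. Then (9) gives the stronger bound $p_0(f^+)\ge p_0(h)-o(1)$.

In the majority group,
$$p_1(f^+)-p_1(h)\le\frac{\mathcal R(f^+)+\mathcal R(h)}{P_1}\le8\Delta+o(1).$$
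Therefore $\Gamma(f^+)\ge\Gamma(h)-9\Delta-o(1)$. Symmetrically, $\Gamma(f^-)\le\Gamma(h)+9\Delta+o(1)$. By continuity, some classifier on the segment has unfairness at most $\mathcal D(h)+9\Delta+o(1)$.

**Step 3: selection.** Given $S^p$, the estimate $\hat\Gamma$ is unbiased at each endpoint, with variance at most $2/(mP_0)$. Its error is affine on the segment, so the largest error occurs at an endpoint and has expectation at most $2/\sqrt{mP_0}$. Minimizing $|\hat\Gamma|$ loses at most twice this error. ∎

### B.3 Two lemmas for the realizable case

Define the error masses
$$\mathrm{FN}_a(f)=\mathbb E[(1-f(X))\mathbf 1\{A=a,Y=1\}],\qquad\mathrm{FP}_a(f)=\mathbb E[f(X)\mathbf 1\{A=a,Y=0\}].$$
The errors that lower the signed gap, and those that raise it, are measured by
$$U=\frac{\mathrm{FN}_0}{P_0}+\frac{\mathrm{FP}_1}{P_1},\qquad W=\frac{\mathrm{FP}_0}{P_0}+\frac{\mathrm{FN}_1}{P_1}.$$
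Both are nonnegative and affine in $f$. Since $h^*(X)=Y$ almost surely,
$$B(f):=\Gamma(f)-\Gamma(h^*)=W(f)-U(f),\qquad U(f)+W(f)\le\min\{2,\mathcal R(f)/P_0\}.\tag{10}$$

**Lemma 7.** Assume (8). Construct $f^+$ as in Section 5.2 from any $V'\subseteq\mathcal H$ that contains $h^*$, and put $r=\sup_{h\in V'}\mathcal R(h)$. Then
$$\kappa\,\mathrm{FN}_0(f^+)+\frac{\mathrm{FP}_1(f^+)}\kappa\le\frac\eta2+3\kappa\xi,\qquad\mathcal R(f^+)\le(1+\kappa/2)r.$$
The same holds for $f^-$ with FN and FP exchanged.

*Proof.* For every $\tau\in[0,1]$,
$$(1-\tau)g(\tau)\le\frac{\kappa\tau}2,\qquad\kappa\tau(1-g(\tau))\le\frac{1-\tau}2.\tag{11}$$
The first inequality is immediate. The second is trivial if $g(\tau)=1$. Otherwise its left side equals $2(1-\tau)g(\tau)(1-g(\tau))$, and $g(1-g)\le1/4$.

Write $v_i=v(x_i^p)$ and $f_i=f^+(x_i^p)$. Consider the affine function
$$\ell(v)=\sum_{i\in I_1}\Bigl(\kappa v_i(1-f_i)-\frac{1-v_i}2\Bigr)+\sum_{i\in I_0}\Bigl(\frac{(1-v_i)f_i}\kappa-\frac{v_i}2\Bigr).$$
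By (11), $\ell(u)\le0$.

The restrictions of $\operatorname{conv}V'$ to the sample form a polytope. On it, the continuously differentiable function $\Psi$ attains its maximum at $u$. The gradient of $\Psi$ at $u$ equals the gradient of $\ell$. First-order optimality therefore gives $\ell(h^*)\le\ell(u)\le0$.

In $\ell(h^*)$, an index in $I_0\cup I_1$ that $h^*$ misclassifies contributes $-1/2$. Almost surely, every such index is marked. A correctly classified index contributes $\kappa(1-f_i)$ if it lies in $I_1$, and $f_i/\kappa$ if it lies in $I_0$. Drop the nonnegative contributions of marked indices and divide by $(1-\alpha)n$. This gives
$$\kappa\,\hat P\bigl((1-f^+)\mathbf 1\{a=0,y=1\}\bigr)+\frac1\kappa\hat P\bigl(f^+\mathbf 1\{a=1,y=0\}\bigr)\le\frac{\hat N1}2.$$
The first claim now follows from (8).

By (11), $g(\tau)\le(1+\kappa/2)\tau$ and $1-g(\tau)\le(1+1/(2\kappa))(1-\tau)$. Since $\kappa\ge1$, this gives $\mathcal R(f^+)\le(1+\kappa/2)\mathcal R(u)\le(1+\kappa/2)r$. Complementing the labels exchanges FN and FP, which proves the claim for $f^-$. ∎

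**Lemma 8.** Fix $h_0,f^+,f^-$ with $U(f^+)\le\varepsilon$ and $W(f^-)\le\varepsilon$. Let $M=\max\{\varepsilon,U(h_0),W(h_0)\}$. Suppose that $\hat f$ minimizes $|\hat B|$ on $[f^-,h_0]\cup[h_0,f^+]$, using $m'\ge1$ fresh trusted points. Then
$$\mathbb E|B(\hat f)|\le\varepsilon+15\sqrt{\frac M{m'P_0}}+\frac{21}{m'P_0}.$$

*Proof.* Write $\hat B=\hat W-\hat U$, using sample averages. Let $\mu_1,\dots,\mu_6$ be the values of $U$ and $W$ at the three given classifiers. Each estimate $\hat\mu_j$ averages variables in $[0,1/P_0]$, so its variance is at most $\mu_j/(m'P_0)$. With $0/0=0$, define
$$T=\max_j\frac{|\hat\mu_j-\mu_j|}{\sqrt{\mu_j}},\qquad\text{so that}\qquad\mathbb ET^2\le\frac6{m'P_0}.$$

By concavity of the square root, $|\hat U-U|\le T\sqrt U$ and $|\hat W-W|\le T\sqrt W$ along the whole path. On one segment $U\le M$, and on the other $W\le M$. In either case the other quantity is at most $M+|B|$. Thus, on the path,
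$$|\hat B-B|\le T\bigl(2\sqrt M+\sqrt{|B|}\bigr).\tag{12}$$

Since $B(f^+)\ge-\varepsilon$ and $B(f^-)\le\varepsilon$, some point on the path has $|B|\le\varepsilon$. By (12), that point has $|\hat B|\le\varepsilon+3T\sqrt M$.

Put $z=|B(\hat f)|$ and $J=\varepsilon+5T\sqrt M$. The choice of $\hat f$ and (12) give $z\le J+T\sqrt z$. Hence
$$\sqrt z\le T+\sqrt J\le\sqrt M+\tfrac72T.$$
Substituting this back yields $z\le\varepsilon+6T\sqrt M+\frac72T^2$. Taking expectations proves the lemma. ∎

### B.4 Proof of Theorem 5

**Part (a).** For $\kappa=\sqrt{P_1/P_0}$, we have $\kappa\,\mathrm{FN}_0+\mathrm{FP}_1/\kappa=\sqrt{P_0P_1}\,U$. Lemma 7 with $V'=V$ therefore gives
$$U(f^+),\ W(f^-)\le\Delta_*+o(1).$$
By (10) and $\Delta_*\le\eta/P_0$, Lemma 8 applies with $M\le\eta/P_0+o(1)$. This proves the bound on the gap. Every classifier on the path has risk at most $(1+\kappa/2)\eta+o(1)\le2\Delta_*+o(1)$.

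**Part (b).** If $m\le d/\eta$, let $V'=V$ and keep all trusted points for selection. Otherwise $m\ge2$. In that case, let $V'$ consist of the members of $V$ that correctly label the first $\lfloor m/2\rfloor$ trusted points, and keep the remaining points for selection. In both cases $h^*\in V'$, and $m'\ge m/2$ fresh points remain.

Among hypotheses consistent with $j\ge1$ clean points, the largest risk has expectation at most $Cd\log(e+j/d)/j$ (Blumer et al., 1989). Together with (8), this shows that $r=\sup_{h\in V'}\mathcal R(h)$ satisfies
$$\mathbb Er\le C\Lambda s+o(1).$$
Choose $h_0\in V'$. By (10),
$$\mathbb E[U(h_0)+W(h_0)]\le C\Lambda b+o(1).\tag{13}$$

*Case 1: $\Phi=b$.* Return $h_0$. The claim follows from (13) and $s\le b$.

*Case 2: $\Phi=\Phi_1+\Phi_2<b$.* Here $m\ge1$. Run the learner on $V'$ with $\kappa=\sqrt{\eta/(sP_0)}\ge1$. This choice gives $\kappa s=\eta/(\kappa P_0)=\Phi_1$.

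By Lemma 7, every classifier on the path has risk at most $3\kappa r/2$. Hence $\mathbb E\mathcal R(\hat f)\le C\Lambda\Phi_1+o(1)$.

Next, bound the minority errors by the first inequality of Lemma 7 and the majority errors by the risk. This gives
$$\varepsilon:=\max\{U(f^+),W(f^-)\}\le\frac\eta{2\kappa P_0}+3\kappa r+o(1).$$
So $\mathbb E\varepsilon\le C\Lambda\Phi_1+o(1)$. By (13) and $\Phi_1<b$, we also have $\mathbb EM\le C\Lambda b+o(1)$.

Apply Lemma 8 conditionally on the data used so far, and then Jensen's inequality:
$$\mathbb E|B(\hat f)|\le C\Lambda\Phi_1+C\sqrt\Lambda\,\Phi_2+\frac C{mP_0}+o(1).$$
Finally, $1/(mP_0)=\Phi_2^2/b\le\Phi_2$, which completes the proof. ∎
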